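\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{On the approximability of location-allocation problems\\ for dimensional facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, in every fixed dimension, how fast a bilevel location-allocation problem with dimensional facilities can be approximated. Travel costs are quadratic, access costs depend on the site, and capacities are at most proportional to the volume of the facilities. In the plane we give a polynomial-time approximation scheme. In dimension $d\ge3$ we give a scheme with running time $\exp(O((\log N)^{3(d-1)/4}\log\log N))$ on instances of size $N$. We prove that the exponent $3(d-1)/4$ is optimal, unless 3-SAT can be decided in time $\exp(n^{1-\gamma})$ for some $\gamma>0$. Under this hypothesis, already in three dimensions, no polynomial algorithm can tell whether almost all or almost none of the demand can be served within capacity. Both bounds come from the behaviour of optimal transport potentials across scales.
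\end{abstract}

\section{Introduction}

In many location-allocation problems the planner chooses the sites but cannot dictate the allocation. Each customer goes to the facility that is cheapest for him, and the planner pays for the resulting congestion. Opening one facility then changes the load of the others, and the problem has two levels. If the facilities are dimensional, they must also be placed without overlapping.

Mallozzi, Puerto and Rodr\'iguez-Madrena \cite{MPR} introduced a general model of this kind, building on the description of the lower level by optimal transport \cite{AHA,MP}. They proved that optimal solutions exist and that a grid discretization converges. They observed that the discrete problem is NP-hard, and solved it by integer programming and by a heuristic. Neither method comes with both an accuracy guarantee and a polynomial running time. They also pointed out that the approach extends to higher dimensions, with models of growing size. This leaves two questions. Can near-optimal solutions be found efficiently when there are many facilities? How does the answer depend on the dimension?

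We know of no later approximation guarantee for the model. Heuristics for balancing loads under closest assignment appear in \cite{BBKW}, and exact planar location algorithms based on Voronoi diagrams in \cite{MaPi}. Many geometric problems have a polynomial-time approximation scheme in every fixed dimension, by the shifting techniques of \cite{HM,Arora}. Recent lower bounds for such problems \cite{CKO,CKSS} concern the dependence of the running time on the accuracy. Here the obstacle is of another kind, and it appears at fixed accuracy.

We answer both questions for the quadratic version of the model specified in Section 2. There are three results.
\begin{enumerate}
\item In the plane, any fixed accuracy can be reached in polynomial time (Theorem \ref{alg}).
\item In dimension $d\ge3$, it can be reached in time $\exp(O((\log N)^{3(d-1)/4}\log\log N))$ (Theorem \ref{alg}).
\item For $d\ge3$, no smaller exponent of $\log N$ gives any nontrivial accuracy, even for identical cubes and uniform demand (Theorem \ref{hard} and Corollary \ref{cor}).
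\end{enumerate}
The last result is an explicit reduction. It gives a lower bound under the following hypothesis.
\begin{quote}
(H) For no $\gamma>0$ can 3-SAT with $n$ clauses be decided in time $\exp(O(n^{1-\gamma}))$.
\end{quote}
This is a weak form of the Exponential Time Hypothesis \cite{IP}. Such weak forms are used in \cite{KNO,Bart}; the latter also discusses recently claimed refutations of the original hypothesis.

The exponent has a simple origin. After a small loss, the access costs of any solution lie on a smooth, strongly convex potential. There are $T\approx\log N$ scales, and on the $j$th one the potential differs from a quadratic by a relative amount $\beta_j$. An estimate of Dorronsoro's type \cite{Dor} gives $\sum\beta_j^2=O(1)$ on average. A cut described at $s^{d-1}$ points loses a fraction $\sqrt{\beta_j}/s$ of the demand. Since $\sum\sqrt{\beta_j}=O(T^{3/4})$, it suffices to take $s\approx T^{3/4}$. The lower bound makes these estimates nearly tight all at once. It hides the same constraint system on every scale, so that each failure to satisfy it removes a further fraction of the facilities.

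The randomly shifted quadtree is Arora's \cite{Arora}. Hierarchical representations of smooth interpolants go back to Whitney, and were made algorithmic in \cite{FK}. The reduction starts from short probabilistically checkable proofs \cite{Dinur,BS} and the grid embedding of \cite{BBKMZ}.

Section 2 states the model and describes the structure of its solutions. Section 3 develops the approximation scheme, and Section 4 proves the lower bound. Section 5 gives conclusions and open questions.

\section{The bilevel model and the structure of its solutions}

\subsection{Statement of the problem}

Fix $d\ge2$ and $\kappa\ge1$, and let $\Omega=[0,1]^d$. We write $B(x,r)$ for an open Euclidean ball. An instance consists of the following rational data.
\begin{enumerate}
\item \textbf{Demand}: a probability density $D$ on $\Omega$, constant on the cells of a regular grid, with $\|D\|_{L^2}\le\kappa$.
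\item \textbf{Facilities}: a size $r\in(0,1)$, a list $Z$ of candidates, and an integer $\rho\le|Z|$. A candidate $z$ has a root point $x_z$ and a polyhedral body $P_z$, not necessarily convex, with $B(x_z,r)\subseteq P_z\subseteq\Omega\cap\overline{B(x_z,\kappa r)}$.
\item \textbf{Costs}: each candidate has an access cost $a_z$, an installation cost $I_z\ge0$, and a congestion cost $C_z(\omega)=\omega-g_z(\omega)$. Here $g_z$ is piecewise linear, non-decreasing and $1$-Lipschitz, vanishes at $0$, and is constant on $[\kappa r^d,\infty)$.
\end{enumerate}
Let $N$ be the maximum of the input length and $1/r$. A typical congestion cost has a small slope up to a capacity and slope one beyond it. Up to normalization, this is the form used in Examples 1.2 and 3 of \cite{MPR}.

A set $S\subseteq Z$ is a \emph{suitable solution} if $|S|\le\rho$ and its bodies have disjoint interiors. Its root points are then at least $2r$ apart. A customer $q$ minimizes $a_z+|q-x_z|^2$ over $z\in S$. With $b_z=(a_z+|x_z|^2)/2$, the lower level problem is therefore solved by the regions
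\[
A_z(S)=\{q\in\Omega:\ b_y-b_z-q\cdot(x_y-x_z)\ge0\ \text{ for all }y\in S\},
\]
which overlap only in null sets. The loads are $\omega_z(S)=\int_{A_z(S)}D$. The planner solves
\[
\F^*=\min_{S\text{ suitable}}\F(S),\qquad \F(S)=\sum_{z\in S}\bigl[I_z+C_z(\omega_z(S))\bigr],\eqno{\mathrm{BL}_d}
\]
with the convention $\F(\emptyset)=1$. Equivalently, the planner maximizes the gain
\[
\G(S)=1-\F(S)=\sum_{z\in S}\bigl[g_z(\omega_z(S))-I_z\bigr].
\]
Note that $g_z(\omega)\le\min(\omega,\kappa r^d)$.

The utility is of the service point type of \cite{MPR}, with a site-dependent term added, as the general utilities of that paper allow. We depart from \cite{MPR} in two respects. First, customers under a facility are still served. This makes no difference when the bodies avoid the support of $D$, as they will in Section 4. Second, we open at most $\rho$ facilities. Some such relaxation is needed, because it is NP-hard to decide whether $\rho$ disjoint squares can be chosen from a list \cite{FPT}.

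\begin{Rem}\label{stable}
Change the root points and the numbers $b_z$ of a suitable solution by at most $\theta\le r/2$. A customer can switch facility only if it is within $O(\theta/r)$ of one of $O(r^{-2d})$ bisecting hyperplanes. So the congestion cost changes by $O((\theta r^{-2d-1})^{1/2})$. In particular, a grid of polynomial size resolves the loads of freely placed facilities with Lipschitz access costs.
\end{Rem}

\subsection{Regularity of the transport potentials}

Let $f:\R^d\to\R$ be convex and let $M\ge1$. We call $x$ \emph{regular} for $f$ if, for some $p$,
\[
f(y)\le f(x)+p\cdot(y-x)+\tfrac M2|y-x|^2\qquad\text{for all }y .
\]
Then $p$ is the only subgradient of $f$ at $x$. The next lemma is a form of the classical sliding paraboloid argument (see \cite{CC}).

\begin{Lem}\label{slide}
Let $f$ be convex and $L$-Lipschitz.
\begin{enumerate}
\item[(a)] If $x$ is regular with gradient $p$, and $p'\in\partial f(x')$, then
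\[
f(x)\ge f(x')+p'\cdot(x-x')+\frac{|p-p'|^2}{2M}\quad\text{and}\quad|p-p'|\le2M|x-x'|.
\]
\item[(b)] The points of $\Omega$ that are not regular have measure at most $2dL/M$.
\end{enumerate}
\end{Lem}
\begin{proof}
Compare the upper bound for $f(y)$ with $f(y)\ge f(x')+p'\cdot(y-x')$ at $y=x+(p'-p)/M$. This gives the first inequality of (a). Adding $f(x')\ge f(x)+p\cdot(x'-x)$ gives the second.

If both points are regular, (a) gives $|p-p'|^2\le M(p-p')\cdot(x-x')$. Hence the map $x\mapsto x-\nabla f(x)/M$ is $1$-Lipschitz on the closed set of regular points. It is onto, because a maximizer of $f-\frac M2|\cdot-y|^2$ is regular and is mapped to $y$. It moves points by at most $L/M$. So the image of the regular points of $\Omega$ contains $[L/M,1-L/M]^d$, and (b) follows.
\end{proof}

We also use the interpolation theorem of Taylor, Hendrickx and Glineur \cite[Corollary 1]{THG}. It says that finitely many triples $(x_i,q_i,b_i)$ are the points, gradients and values of a convex function with $L$-Lipschitz gradient if and only if
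\begin{equation}\label{thg}
b_j-b_i-q_i\cdot(x_j-x_i)\ge\frac{|q_j-q_i|^2}{2L}\qquad\text{for all }i,j.
\end{equation}

\begin{Thm}\label{structure}
For every $\delta>0$ there is an integer $\Lambda=\Lambda(d,\kappa,\delta)\ge 1$ with the following property. For every suitable solution $S$ there are a subset $S'$ and a function $\Psi\in C^{1,1}(\R^d)$, with $\Lambda^{-1}I\le\nabla^2\Psi\le\Lambda I$ almost everywhere, such that
\[
\sum_{z\in S\setminus S'}g_z(\omega_z(S))\le\delta
\]
and, for every $z\in S'$,
\[
\Psi(x_z)=b_z,\qquad\nabla\Psi(x_z)\in A_z(S)\subseteq B(\nabla\Psi(x_z),\Lambda r).
\]
\end{Thm}
\begin{proof}
Assume $S\neq\emptyset$. The functions
\[
\varphi(q)=\max_{z\in S}(q\cdot x_z-b_z),\qquad\psi(x)=\max_{q\in\Omega}(q\cdot x-\varphi(q))
\]
are convex and $\sqrt d$-Lipschitz. If $q\in A_z(S)$, then $x_z\in\partial\varphi(q)$ and $q\in\partial\psi(x_z)$. Let $S'$ consist of those $z$ for which $A_z(S)$ contains a regular point $q_z$ of $\varphi$, and $B(x_z,r)$ contains a regular point of $\psi$.

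By Lemma \ref{slide}(b) and the Cauchy--Schwarz inequality, the facilities failing the first condition have total load $O(\kappa M^{-1/2})$. The balls $B(x_z,r)$ are disjoint and lie in $\Omega$. So $O(M^{-1}r^{-d})$ facilities fail the second condition, and each has $g_z\le\kappa r^d$. Choose an integer $M$ so large that the total loss is at most $\delta$.

Let $z,y\in S'$ be distinct, and put $t=|x_y-x_z|\ge2r$. Lemma \ref{slide}(a), applied to $\varphi$ at $q_z$ and $q_y$, gives
\[
b_y-b_z-q_z\cdot(x_y-x_z)\ge t^2/(2M).
\]
Let $p$ be the gradient of $\psi$ at a regular point of $B(x_z,r)$. The same lemma gives $|q-p|\le2Mr$ for all $q\in A_z(S)$, and $|q_y-p|\le2M(t+r)$. Hence $A_z(S)$ has diameter at most $4Mr$, and $|q_y-q_z|\le4Mt$.

Now subtract the values and gradients of $|x|^2/(4M)$ from the data $(x_z,q_z,b_z)$. The left side of \eqref{thg} is then at least $t^2/(4M)$, and the gradients differ by at most $5Mt$. So \eqref{thg} holds with $L=50M^3$. Add $|x|^2/(4M)$ to the interpolant and take $\Lambda=51M^3$.
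\end{proof}

\section{An approximation scheme}

Fix $\varepsilon>0$. In this section, $C$ denotes constants depending only on $d,\kappa,\varepsilon$. After enlarging $\kappa$, we may assume that $r$ is a power of two. Let $T=1+\log_2(1/r)$.

Apply Theorem \ref{structure} to an optimal solution $S$, with $\delta=\varepsilon/2$. If $S'$ is empty, the empty solution is accurate enough. Otherwise the algorithm guesses one $z_0\in S'$ and subtracts $b_{z_0}$ from all the $b_z$ and from $\Psi$. Then $|\Psi|+|\nabla\Psi|+1\le C_0$ on $[-5,6]^d$, for a known constant $C_0$. Put $c=1/(100\Lambda)$.

\subsection{Local descriptions of the potential}

A \emph{node} is a half-open dyadic cube $Q$ of side $\ell\in[r,1]$ such that $3Q$ meets $\Omega$. Here $3Q$ and $5Q$ are the closed concentric dilates, and $c_Q$ is the center. For a function $u$ we write
\[
e_Q(u,x)=\ell^{-2}|u(x)|+\ell^{-1}|\nabla u(x)|.
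\]

Consider the functions $u$ on $\R^d$ with $u(0)=0$, $\nabla u(0)=0$ and $\Lambda^{-1}I\le\nabla^2u\le\Lambda I$. Their restrictions to $K=[-5/2,5/2]^d$ form a totally bounded subset of $C^1(K)$. Each can be mollified and then approximated in $C^2(K)$ by polynomials. So there is a fixed finite set $\mathcal E_0$ of rational polynomials, with Hessians at least $I/(2\Lambda)$ on $K$, such that each $u$ satisfies $|u-E|+|\nabla u-\nabla E|\le c/2$ on $K$ for some $E\in\mathcal E_0$.

Let $\eta\le\eta_0$ be a rational precision, where $\eta_0>0$ is a sufficiently small constant. Let $\mathcal E$ consist of $\mathcal E_0$ and of the quadratic forms with coefficients in $\eta\Z$ and Hessian between $I/(2\Lambda)$ and $2\Lambda I$. A \emph{label} of $Q$ is a polynomial
\[
\pi(x)=\ell^2(E+A)\bigl((x-c_Q)/\ell\bigr),
\]
where $E\in\mathcal E$ and $A$ is affine with coefficients in $\eta\Z$. Every label satisfies $I/(2\Lambda)\le\nabla^2\pi\le CI$ on $5Q$.

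\begin{Lem}\label{labels}
There are labels $\pi_Q$, one for each node, such that $e_Q(\Psi-\pi_Q,\cdot)\le c$ on $5Q$ and
\begin{equation}\label{square}
\sum_Q\int_{5Q}e_Q(\Psi-\pi_Q,x)^2\,dx\le C(1+T\eta^2).
\end{equation}
\end{Lem}
\begin{proof}
Let $R_Qu$ be the Taylor polynomial of $u$ of degree two, averaged over its base point against a smooth probability density adapted to $Q$. The Bramble--Hilbert lemma and integration by parts \cite[Chapter 4]{BrSc} give the two bounds
\[
\|e_Q(u-R_Qu,\cdot)\|\le C\ell\|\nabla^3u\|,\qquad
\|e_Q(u-R_Qu,\cdot)\|\le C(\ell^{-2}\|u\|+\ell^{-1}\|\nabla u\|),
\]
with norms in $L^2(5Q)$. Let $u$ be $\Psi$ times a fixed cutoff that equals one on all the cubes $5Q$. Apply the first bound to the part of $u$ with frequencies $|\xi|\le1/\ell$, and the second to the rest. The cubes $5Q$ of one size have bounded overlap, so Plancherel's theorem gives
\[
\sum_Q\|e_Q(\Psi-R_Q\Psi,\cdot)\|^2\le C\int\sum_\ell\min\Bigl(\ell|\xi|,\frac1{\ell|\xi|}\Bigr)^2|\xi|^4|\hat u(\xi)|^2\,d\xi\le C\|\nabla^2u\|_{L^2(\R^d)}^2\le C.
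\]

Suppose first that $e_Q(\Psi-R_Q\Psi,\cdot)\le c/2$ on $5Q$. The Hessian of $R_Q\Psi$ is an average of $\nabla^2\Psi$. So rounding its normalized coefficients gives a label, and adds at most $C\eta\le c/2$ to the error.

Otherwise, use a member of $\mathcal E_0$ together with the rounded tangent plane of $\Psi$ at $c_Q$. The error is again at most $c$. In this case the function $e_Q(\Psi-R_Q\Psi,\cdot)$ exceeds $c/2$ somewhere and is $(C/\ell)$-Lipschitz on $5Q$, so its squared norm is at least $\ell^d/C$.

In both cases
\[
\|e_Q(\Psi-\pi_Q,\cdot)\|^2\le C\|e_Q(\Psi-R_Q\Psi,\cdot)\|^2+C\eta^2\ell^d,
\]
and summing over $Q$ gives \eqref{square}.
\end{proof}

\subsection{Certified solutions}

We use three more parameters, chosen in this order. The first is a large constant $W\ge\max(\kappa,\sqrt d(\Lambda+1)/c)$. The second is a power of two $R$, with $R/r$ a large constant. The third is a power of two $s\ge 2R/r$ that is a large constant multiple of $T^{3/4}+T\sqrt\eta$, up to a factor of two.

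Choose a shift $\sigma\in r\Z^d\cap[0,s/2)^d$. Subdivide $[0,s)^d-\sigma$ dyadically down to side $R$. The resulting cubes that meet $\Omega$ are the \emph{boxes}, and those of side $R$ are the \emph{leaves}. The boxes depend on $\sigma$, but the nodes do not. Let $H_Y$ be the union of the $d$ coordinate hyperplanes through the center of a box $Y$.

A \emph{variable} is a pair $(Q,Y)$, with $Q$ a node of side $\ell$ and $Y$ a box of side $s\ell$, whose \emph{scope} $3Q\cap Y\cap\Omega$ meets at least two leaves. If $\ell<1$, its \emph{parent} is the pair of the parents of $Q$ and $Y$. This is again a variable, and its scope contains that of $(Q,Y)$.

A \emph{labelling} gives each variable $(Q,Y)$ a label $\pi$ of $Q$, subject to the following rule. If $\ell=1$, then $e_Q(\pi,c_Q)\le C_0$. If $\ell<1$, then $e_Q(\pi-\hat\pi,c_Q)\le1$, where $\hat\pi$ is the label of the parent. Once the parent's label is known, at most $(C/\eta)^C$ choices remain.

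A \emph{certified solution} consists of a labelling, a set $\tilde S$ of at most $\rho$ candidates, and an \emph{anchor} $\tilde q_z\in r\Z^d\cap\Omega$ for each $z\in\tilde S$. It must satisfy two conditions.
\begin{enumerate}
\item[(C1)] Each root point is at distance at least $Wr$ from the boundary of its leaf. Bodies with root points in the same leaf have disjoint interiors.
\item[(C2)] If $x_z$ lies in the scope of a variable $(Q,Y)$ with label $\pi$, then
\[
|b_z-\pi(x_z)|\le c\tau^2,\qquad|\tilde q_z-\nabla\pi(x_z)|\le c\tau,\qquad\text{where }\tau=Wr+\min(\ell,\operatorname{dist}(x_z,H_Y)).
\]
\end{enumerate}
Let $\tilde S_X$ be the part of $\tilde S$ rooted in the leaf $X$. Let $U_z$ be the closed cube with center $\tilde q_z$ and side $2(\Lambda+1)r$. The \emph{value} of the certified solution is
\[
\sum_X\sum_{z\in\tilde S_X}\Bigl[g_z\Bigl(\int_{A_z(\tilde S_X)\cap U_z}D\Bigr)-I_z\Bigr].
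\]
Thus the value is computed leaf by leaf, as if the other leaves were empty.

\begin{Lem}\label{sound}
In a certified solution, $\tilde S$ is suitable and $\G(\tilde S)$ is at least the value.
\end{Lem}
\begin{proof}
Let $z,y\in\tilde S$ be rooted in different leaves, and put $t=|x_y-x_z|$. By (C1) we have $\|x_y-x_z\|_\infty\ge2Wr$, so their bodies do not overlap.

Let $s\ell_0$ be the side of the smallest box containing both root points. Let $\ell$ be the least power of two with $\ell\ge\max(\ell_0,\|x_y-x_z\|_\infty)$, so that $r\le\ell\le1$. Take the node $Q$ of side $\ell$ and the box $Y$ of side $s\ell$ that contain $x_z$. Both root points lie in $3Q\cap Y$, so $(Q,Y)$ is a variable.

If $\ell=\ell_0$, a hyperplane of $H_Y$ separates the two points. Otherwise $\ell<2t$. In either case $\tau\le3t$ at both points. Every $q\in U_z$ satisfies $|q-\tilde q_z|\le ct$, by the choice of $W$. The strong convexity of the label and (C2) now give
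\[
b_y-b_z-q\cdot(x_y-x_z)\ge\frac{t^2}{4\Lambda}-18ct^2-3ct^2-ct^2>0 .
\]
So no customer in $U_z$ prefers $y$ to $z$. Hence $A_z(\tilde S_X)\cap U_z\subseteq A_z(\tilde S)$, and the claim follows because $g_z$ is non-decreasing.
\end{proof}

\begin{Lem}\label{complete}
For some shift there is a certified solution of value at least $\G(S)-\varepsilon$.
\end{Lem}
\begin{proof}
Give every variable $(Q,Y)$ the label $\pi_Q$ of Lemma \ref{labels}. This is a labelling, because $5c\le1$. For $z\in S'$, let $\tilde q_z$ be $\nabla\Psi(x_z)$ rounded to $r\Z^d\cap\Omega$. Then $A_z(S)\subseteq U_z$. We keep those $z\in S'$ that satisfy (C1) and (C2).

Put $\gamma_z=g_z(\omega_z(S))$. A retained facility contributes at least $\gamma_z-I_z$ to the value. It therefore suffices to show that, for a uniformly random shift, the discarded members of $S'$ have expected total weight $\sum\gamma_z\le\varepsilon/2$.

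For a node $Q$ of side $\ell$ with $x_z\in3Q$, consider the root mean square of $e_Q(\Psi-\pi_Q,\cdot)$ over $B(x_z,r)\subseteq5Q$. Let $\beta=\beta_\ell(z)\le c$ be its maximum over these nodes. This number does not depend on the shift. Put $w=\ell\sqrt{\beta/c}\le\ell$, so that $\beta\ell^2=cw^2$ and $\beta\ell\le cw$.

For each such $Q$, the function $u=\Psi-\pi_Q$ has $e_Q(u,\cdot)\le\beta$ at some point of the ball, and its Hessian is bounded by $C$. Therefore
\[
|u(x_z)|\le cw^2+cwr+Cr^2,\qquad|\tilde q_z-\nabla\pi_Q(x_z)|\le cw+Cr .
\]
For $W$ large, these are at most $c(w+Wr)^2$ and $c(w+Wr)$. So $z$ can violate (C2) on scale $\ell$ only if $\operatorname{dist}(x_z,H_Y)<w$. The hyperplanes of $H_Y$ belong to the shifted grid of spacing $s\ell/2$. Hence this event has probability at most $C(\sqrt{\beta_\ell(z)}+r/\ell)/s$. Condition (C1) fails for $z$ with probability at most $d(2W+1)r/R$.

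The balls $B(x_z,r)$ are disjoint and $\gamma_z\le\kappa r^d$. So \eqref{square} gives
\[
\sum_{z,\ell}\gamma_z\beta_\ell(z)^2\le C(1+T\eta^2).
\]
Also $\sum_{z,\ell}\gamma_z\le T$. By H\"older's inequality,
\[
\sum_{z,\ell}\gamma_z\sqrt{\beta_\ell(z)}\le CT^{3/4}(1+T\eta^2)^{1/4}\le C(T^{3/4}+T\sqrt\eta).
\]
Since $\sum_\ell r/\ell\le2$, the expected loss is at most $d(2W+1)r/R+C(T^{3/4}+T\sqrt\eta)/s$. This is at most $\varepsilon/2$ by the choice of $R$ and $s$.
\end{proof}

\subsection{Dynamic programming}

\begin{Lem}\label{dp}
For a given shift, a certified solution of maximum value can be found in time $N^C(C/\eta)^{C(s^{d-1}+T)}$.
\end{Lem}
\begin{proof}
For a box $X$, let $\mathcal V(X)$ be the set of variables whose scope meets $X$ but is not contained in $X$. This set is closed under taking parents. If $(Q,Y)\in\mathcal V(X)$, then $Y$ is an ancestor of $X$ and $3Q$ meets $\partial X$. The $i$th ancestor accounts for at most $C(1+s/2^i)^{d-1}$ such variables, and at most $T$ ancestors occur. So $|\mathcal V(X)|\le C(s^{d-1}+T)$. Labelling parents first, we see that $\mathcal V(X)$ has at most $(C/\eta)^{C(s^{d-1}+T)}$ labellings.

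For each labelling of $\mathcal V(X)$ and each $k\le\rho$, we store the best value of at most $k$ facilities rooted in $X$. The maximum is taken over the facilities, their anchors, and the labels of the variables with scope inside $X$.

If $X$ is a leaf, every variable whose scope meets $X$ belongs to $\mathcal V(X)$. A leaf holds at most $C$ facilities, so we try all $N^C$ choices of facilities and anchors. The integrals are sums of volumes of polytopes in fixed dimension, and are computed exactly.

For any other box, we try all labellings of $\bigcup_{X'}\mathcal V(X')$, the union over the children $X'$ of $X$, and all ways to divide $k$ among the children. This union contains $\mathcal V(X)$. Every other variable whose scope meets $X$ has its scope inside one child $X'$. The parent of such a variable either has its scope inside $X'$ too, or belongs to $\mathcal V(X')$. So the children are independent, and their stored values add. The answer is read at the root, and there are at most $N^C$ boxes.
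\end{proof}

These three lemmas give the approximation scheme.

\begin{Thm}\label{alg}
For all fixed $d\ge2$, $\kappa\ge1$ and $\varepsilon>0$, a deterministic algorithm finds a suitable solution of $\mathrm{BL}_d$ with cost at most $\F^*+\varepsilon$. Its running time is
\[
N^{O(1)}\quad\text{if }d=2,\qquad\exp\bigl(O((\log N)^{3(d-1)/4}\log\log N)\bigr)\quad\text{if }d\ge3.
\]
If $C_z(\omega)\ge\omega/\kappa$ for all $z$ and $\omega$, the cost is at most $(1+\kappa\varepsilon)\F^*$.
\end{Thm}
\begin{proof}
Try every $z_0$ and every shift, and return the best solution found, or the empty one if that is better. Lemmas \ref{sound} and \ref{complete} give the accuracy. For $d=2$, take $\eta=\eta_0$ and $s=O(T)$. For $d\ge3$, take $\eta$ of order $T^{-1/2}$ and $s=O(T^{3/4})$. Since $T=O(\log N)$, Lemma \ref{dp} gives the running times. The last hypothesis implies $\F^*\ge1/\kappa$.
\end{proof}

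\section{A matching lower bound}

Let $d\ge3$. In this section, $C$ denotes constants depending only on $d$, and $o(1)$ refers to $s\to\infty$, where $s$ is a new parameter defined below.

\subsection{Encoding a constraint system by functions}

We use two published results. The first is the quasi-linear PCP theorem \cite{Dinur,BS}, combined with the usual degree reduction. It provides constants $k,\Delta,\alpha>0$ and a polynomial-time map with the following properties. A 3-CNF formula with $n$ clauses is mapped to a connected simple graph $(V,E)$, of maximum degree at most $\Delta$, with $n\le|V|\le n(\log n)^{O(1)}$. Each edge carries a binary constraint over $\{1,\dots,k\}$. If the formula is satisfiable, so is the system of constraints. Otherwise every assignment violates at least $\alpha|V|$ constraints.

The second is the cube wiring theorem \cite{BBKMZ}. For $d\ge3$, a connected graph with $|E|$ edges is a minor of the $d$-dimensional grid of side $O(|E|^{1/(d-1)})$, and the embedding can be constructed in polynomial time.

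Hence there are a power of eight $s$, with $|V|\le s^{d-1}\le C|V|$, and the following drawing in $[10,s-10]^d$. The vertices $v$ are disjoint trees $\Gamma_v$ in the grid $10\Z^d$. Each edge $uv$ is a grid edge $J_{uv}$ joining $\Gamma_u$ to $\Gamma_v$. Let $\Gamma$ be the whole drawing. Its neighbourhoods are taken in the maximum norm. Put
\[
\lambda=s^{-1/3},\qquad\mu=\log_2s,\qquad\eta=\lambda^2/\mu^2,\qquad m=\mu^3s^{4/3}.
\]

Let $H(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $H''$ is Lipschitz, $H'>0$ on $(0,1)$, and $H(1-t)=1-H(t)$. For a grid edge $J=\prod_i[j_i^-,j_i^+]$ of $\Gamma$, put
\[
\chi_J(x)=\prod_iH(x_i-j_i^-+2)\,H(j_i^++2-x_i),\qquad\chi=1-\prod_J(1-\chi_J).
\]
The cutoff $\chi$ equals one on the $1$-neighbourhood of $\Gamma$ and vanishes outside the $2$-neighbourhood.

Let $t\in[0,10]$ be the coordinate along $J_{uv}$, measured from $\Gamma_u$. The \emph{gate} of $uv$ is the part of the $2$-neighbourhood of $J_{uv}$ where $5\le t\le5+\lambda$. Removing the gates splits the $2$-neighbourhood of $\Gamma$ into one component for each vertex. For $\xi\in\{\pm1,\dots,\pm k\}^V$ define
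\[
w_\xi=\begin{cases}\chi\,\xi_v&\text{on the component of }v,\\
\chi\,\bigl[\xi_u+(\xi_v-\xi_u)H((t-5)/\lambda)\bigr]&\text{on the gate of }uv,\\
0&\text{elsewhere in }[0,s]^d.\end{cases}
\]
Extend $w_\xi$, the gates and the components with period $s$ in each coordinate. We have
\begin{equation}\label{wbounds}
|w_\xi|\le C,\quad|\nabla w_\xi|\le C/\lambda,\quad\|\nabla^2w_\xi\|\le C/\lambda^2,\quad\operatorname{Lip}(\nabla^2w_\xi)\le C/\lambda^3,
\end{equation}
and $\|\nabla^2w_\xi\|\le C$ outside the gates. The gates fill a fraction at most $C|V|\lambda/s^d\le C\lambda^4$ of space.

Cut space into unit lattice cubes, and cut those that overlap a gate once more, along $t=5+\lambda$. We call the pieces \emph{tiles}. On a tile, $w_\xi$ depends on at most two coordinates of $\xi$. After rescaling the tile to $[0,1]^d$, it is a polynomial from a finite list that does not depend on $s$. For any nonzero polynomial $p$, the set where $|p|\le\zeta$ in $[0,1]^d$ has measure $O(\zeta^{1/\deg p})$ \cite{CW}. So we can fix an integer $K\ge3$, independent of $s$, for which $\zeta=s^{2-K}$ has the following property.
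\begin{quote}
(P) In each tile, a fraction at most $Cs^{-2}$ of the points satisfy $|w_\xi-w_{\xi'}|\le2\zeta$ for some pair $\xi,\xi'$ such that $w_\xi\not\equiv w_{\xi'}$ on that tile.
\end{quote}

The \emph{territory} of $v$ is the part of the $1$-neighbourhood of $\Gamma$ that lies in the component of $v$, or in an adjacent gate within $3\lambda/4$ of that component. There, the value and the gradient of $w_\xi$ together determine $\xi_v$.

\begin{Lem}\label{separate}
There is an absolute constant $c_0>0$ such that, if $\xi_v\ne\xi'_v$, then on the territory of $v$
\[
|w_\xi-w_{\xi'}|+\lambda|\nabla w_\xi-\nabla w_{\xi'}|\ge c_0 .
\]
\end{Lem}
\begin{proof}
On the territory $\chi=1$ and $\nabla\chi=0$. Outside the gates, the difference is a nonzero integer. In a gate, the left side equals $|p+p'H(\theta)|+|p'H'(\theta)|$, where $\theta\in[0,3/4]$ and $p\ne0$, $p'$ are bounded integers. This continuous function of $\theta$ has no zero, since $H(0)=0$ and $H'>0$ on $(0,3/4]$.
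\end{proof}

\subsection{The instance}

The demand is uniform on $[1/2,1]^d$, and the facilities are placed in $U=[0,1/2]^d$. Put
\[
\ell_j=\tfrac12s^{-1-K(j-1)}\quad(1\le j\le m+1),\qquad4r=\ell_{m+1}s^{-m}.
\]
The \emph{blocks of level $j$} are the cubes of side $s\ell_j$ that subdivide $U$. The \emph{tiles of level $j$} are the tiles scaled by $\ell_j$. Each block of level $j+1$ lies in one tile of level $j$. The \emph{sites} are the centers of the cubes of side $4r$ that subdivide $U$. There are $(8r)^{-d}$ of them.

A \emph{view} is a sequence $\boldsymbol\xi=(\xi^1,\dots,\xi^m)$ of vectors as above. It defines the functions
\[
f_j(x)=\eta\ell_j^2\,w_{\xi^j}(x/\ell_j),\qquad\sigma_{\boldsymbol\xi}(x)=\tfrac12|x|^2+\tfrac12\sum_{i=1}^dx_i+\sum_{j=1}^mf_j(x).
\]
The view is \emph{legal} at a site $x$ if the following hold, with the Frobenius norm in (L2).
\begin{enumerate}
\item[(L1)] Whenever $x/\ell_j$ lies in the gate of $uv$, the pair $(|\xi^j_u|,|\xi^j_v|)$ satisfies the constraint of $uv$.
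\item[(L2)] $\|\sum_{j\le i}\nabla^2f_j(x)\|\le\mu^{-1/4}$ for every $i\le m$.
\end{enumerate}

For each site $x$ and each view legal at $x$, we create a candidate $z$ with $x_z=x$ and $b_z=\sigma_{\boldsymbol\xi}(x)$. Only $2m$ coordinates of the view matter at $x$, so we set the others to $1$. This leaves at most $(2k)^{2m}$ candidates per site.

Every body is a cube of side $2r$ centered at its root point. Installation is free, and $g_z(\omega)=\min(\omega,(8r)^d)$. Thus $\F$ is the demand in excess of capacity. Given $\delta\in(0,1/2)$, put $\rho=\lceil(1-\delta/2)(8r)^{-d}\rceil$; if fewer candidates exist, let $\rho=|Z|$. The instance satisfies the assumptions of Section 2 with $\kappa=8^d$. It can be built in time $\exp(O(m\log s))$.

\begin{Lem}\label{smooth}
Let $\sigma=\sigma_{\boldsymbol\xi}$, where $\boldsymbol\xi$ is legal at $x$. There is $\nu\le C\mu^{-1/4}$, depending only on $s$ and $d$, such that for all $y$
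\[
|\nabla\sigma(y)-\nabla\sigma(x)-(y-x)|\le\nu|y-x|,
\]
\[
\bigl|\sigma(y)-\sigma(x)-\nabla\sigma(x)\cdot(y-x)-\tfrac12|y-x|^2\bigr|\le\tfrac\nu2|y-x|^2 .
\]
\end{Lem}
\begin{proof}
Put $t=|y-x|$. By \eqref{wbounds},
\[
|\nabla f_j|\le C\lambda\ell_j/\mu^2,\qquad\operatorname{Lip}(\nabla^2f_j)\le C/(\mu^2\lambda\ell_j).
\]
The levels with $\lambda\ell_j<t$ contribute at most $Ct/\mu^2$ to $\nabla\sigma(y)-\nabla\sigma(x)$, by a geometric sum. The other levels form an initial segment. They contribute $\sum_j\nabla^2f_j(x)(y-x)$, up to an error at most $\sum_jCt^2/(\mu^2\lambda\ell_j)\le Ct/\mu^2$. Now (L2) gives the first bound. Integrating along the segment gives the second.
\end{proof}

\subsection{The gap between the two cases}

\begin{Lem}\label{yes}
If the formula is satisfiable and $s$ is large, some suitable solution with exactly $\rho$ facilities has $\G\ge1-\delta$.
\end{Lem}
\begin{proof}
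Let $\xi^*$ satisfy all the constraints. Take $\xi^j=\pm\xi^*$, with independent random signs. Then (L1) holds at every site. By Kolmogorov's maximal inequality, (L2) fails at $x$ with probability at most $\mu^{1/2}\sum_j\|\nabla^2f_j(x)\|^2$.

The gates contain a fraction at most $C\lambda^4$ of the points $x/\ell_j$. So the average of $\|\nabla^2f_j\|^2$ over the sites is at most $C\eta^2$. Since $m\eta^2=1/\mu$, some choice of signs gives a view that is legal at a fraction $1-o(1)$ of the sites. Let $\sigma$ be its function.

Let $x,y$ be sites where this view is legal, and let $q=\nabla\sigma(x)+p$. We have $\|y-x\|_1\le|y-x|^2/(4r)$, because $y-x\in4r\Z^d$. So Lemma \ref{smooth} gives
\[
\sigma(y)-\sigma(x)-q\cdot(y-x)\ge\Bigl(\frac{1-\nu}2-\frac{\|p\|_\infty}{4r}\Bigr)|y-x|^2 .
\]
Thus, among the candidates of this view, the one at $x$ wins the whole cube with center $\nabla\sigma(x)$ and side $4r(1-\nu)$. Moreover, $\nabla\sigma(x)=x+(\frac12,\dots,\frac12)+o(1)$ uniformly. So this cube lies in $[1/2,1]^d$ for a fraction $1-o(1)$ of the sites. Open $\rho$ of these candidates. The gain is at least $(1-\delta/2)(1-\nu)^d\ge1-\delta$.
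\end{proof}

\begin{Lem}\label{no}
If the formula is unsatisfiable and $s$ is large, every suitable solution has $\G<\delta$.
\end{Lem}
\begin{proof}
Suppose $\G(S)\ge\delta$. Apply Theorem \ref{structure} with $\delta/2$ to obtain $S'$, $\Psi$ and $\Lambda$. The constant $\Lambda$ does not depend on $s$. A site carries at most one facility, and that facility gains at most $(8r)^d$. So $S'$ occupies a fraction at least $\delta/2$ of the sites. We identify $S'$ with these sites, and show that the fraction is in fact $o(1)$.

Each $x\in S'$ has a view $\boldsymbol\xi(x)$ that is legal at $x$. Its function $\sigma_x$ satisfies $\sigma_x(x)=\Psi(x)$.

\medskip\noindent\emph{Step 1: the gradients also agree.} Divide $U$ into cubes of side $\ell_{m+1}$. Each lies in one tile of every level up to $m$. So the functions $\sigma_{\boldsymbol\xi}$ have at most $(2k)^{2m}$ different restrictions to it.

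Discard $x\in S'$ if, on some axis-parallel line through $x$, no other point of $S'$ in its cube has the same restriction. A line contains $s^m$ sites of the cube. So we discard a fraction at most $d(2k)^{2m}s^{-m}=o(1)$ of all sites.

For a remaining $x$, the function $\Psi-\sigma_x$ has a second zero on each of these lines. Rolle's theorem and Lemma \ref{smooth} give
\[
|\nabla\Psi(x)-\nabla\sigma_x(x)|\le C\Lambda\ell_{m+1}.
\]
Now let $x,y$ both remain, with $|x-y|\le t$ and $t\ge\ell_{m+1}$. Expand $\Psi$ and $\sigma_y$ about $y$, using Lemma \ref{smooth} for the latter. We obtain
\begin{equation}\label{agree}
|\sigma_x(x)-\sigma_y(x)|\le C\Lambda t^2,\qquad|\nabla\sigma_x(x)-\nabla\sigma_y(x)|\le C\Lambda t .
\end{equation}

\medskip\noindent\emph{Step 2: the coarser levels cancel.} Discard $x$ also if, for some level $i\le m$ and some pair $\xi,\xi'$ whose functions differ on the tile containing $x/\ell_i$, we have $|w_\xi-w_{\xi'}|<\zeta$ at $x/\ell_i$. By \eqref{wbounds}, the same difference is then at most $2\zeta$ on the whole cube of side $4r$ around $x$, after scaling. So (P) shows that we discard a fraction at most $Cms^{-2}=o(1)$ of the sites. Let $S''$ be the set that remains.

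Let $x,y\in S''$ lie in one block of level $j\le m$. We claim that, for every $i<j$, their views give the same function $f_i$ on the tile of level $i$ that contains the block. If not, take the least $i$ for which this fails. The earlier levels cancel at $x$, and the later ones contribute at most $C\eta\ell_{i+1}^2$. Hence
\[
|\sigma_x(x)-\sigma_y(x)|\ge\eta\ell_i^2(\zeta-Cs^{-2K})\ge s^{1-K}\ell_i^2 .
\]
On the other hand, \eqref{agree} with $t=\sqrt d\,s\ell_{i+1}$ bounds the left side by $C\Lambda s^{2-2K}\ell_i^2$. This is impossible for large $s$.

\medskip\noindent\emph{Step 3: nearby facilities agree on their territory.} Let $c_1>0$ be a small constant depending only on $d$. Let $h$ be the largest power of two with $h\le c_1\eta/(\lambda\Lambda)$. For large $s$ we have $s^{1-K}\le h\le\lambda/4$.

Fix a block of level $j\le m$, and rescale it to $[0,s]^d$. Divide it into closed \emph{cells} of side $h$. Let $x,y\in S''$ lie in cells that intersect, with $x$ in the territory of $v$. We claim that $\xi^j_v(x)=\xi^j_v(y)$.

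Indeed, put $w=w_{\xi^j(x)}-w_{\xi^j(y)}$, and apply \eqref{agree} with $t=2\sqrt d\,h\ell_j$. The coarser levels cancel by Step 2, and the finer ones are bounded by \eqref{wbounds}. So at the point $x$,
\[
|w|+\lambda|\nabla w|\le C\Lambda\,\frac{h^2+\lambda h}{\eta}+Cs^{-K}\le Cc_1+Cs^{-K}<c_0 .
\]
The claim follows from Lemma \ref{separate}.

\medskip\noindent\emph{Step 4: every block has many holes.} Call a cell of the block a \emph{hole} if it contains no point of $S''$. Let $\vartheta\in[-1/2,1/2]^d$. Translate the drawing by $\vartheta$, leaving the gates fixed. Cut each segment $J_{uv}+\vartheta$ where it crosses the middle plane of its gate. This divides $\Gamma+\vartheta$ into connected closed sets $\Gamma_v(\vartheta)$, one for each vertex. Every cell that meets $\Gamma_v(\vartheta)$ lies in the territory of $v$.

Call $v$ \emph{broken} if one of these cells is a hole. If $v$ is not broken, then Step 3 and connectedness show that all points of $S''$ in these cells have the same coordinate $\xi^j_v$. Assign its absolute value to $v$. Assign arbitrary values to the broken vertices.

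Suppose that neither $u$ nor $v$ is broken, and that $uv\in E$. A cell containing the cutting point of $J_{uv}+\vartheta$ lies in the gate, meets both $\Gamma_u(\vartheta)$ and $\Gamma_v(\vartheta)$, and contains a point of $S''$. By (L1), the constraint of $uv$ is satisfied. Since at least $\alpha|V|$ constraints are violated, at least $\alpha|V|/\Delta$ vertices are broken.

A cell lies in at most two territories. So $\Gamma+\vartheta$ meets at least $\alpha|V|/(2\Delta)$ holes, for every $\vartheta$. For uniformly random $\vartheta$, it meets a given cell with probability at most $Ch^{d-1}$. Therefore the block has at least $|V|h^{1-d}/C$ holes. They fill a fraction at least
\[
\frac{|V|\,h}{Cs^d}\ge\frac{h}{C's}
\]
of its volume, where $C'$ depends only on $d$.

\medskip\noindent\emph{Step 5: the losses multiply.} Every cell of level $j$ is a union of blocks of level $j+1$. So the total volume of the blocks that meet $S''$ is multiplied by at most $1-h/(C's)$ from each level to the next. The fraction of sites in $S''$ is therefore at most $\exp(-mh/(C's))$. Finally,
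\[
\frac{mh}{s}\ge\mu^3s^{1/3}\cdot\frac{c_1\lambda}{2\mu^2\Lambda}=\frac{c_1\mu}{2\Lambda}\longrightarrow\infty .
\]
So $S''$, and hence $S'$, occupies a fraction $o(1)$ of the sites. This is the required contradiction.
\end{proof}

We have $m\log s=s^{4/3}(\log s)^4$ up to a constant factor, and $s^{d-1}\le n(\log n)^{O(1)}$. The two lemmas therefore prove the following result.

\begin{Thm}\label{hard}
Let $d\ge3$ and $0<\delta<1/2$. A 3-CNF formula with $n\ge n_0(d,\delta)$ clauses can be transformed, in deterministic time
\[
\exp\bigl(n^{4/(3(d-1))}(\log n)^{O(1)}\bigr),
\]
into an instance of $\mathrm{BL}_d$ whose size $N$ obeys the same bound. If the formula is satisfiable, then $\F^*\le\delta$. Otherwise $\F^*\ge1-\delta$. The instance has $\kappa=8^d$, uniform demand on a cube, no installation costs, and facilities that are congruent cubes of equal capacity.
\end{Thm}

The gap is the same if exactly $\rho$ facilities must be opened. By Remark \ref{stable}, the candidates at a site can also be moved to distinct nearby points, so that the access cost is a function of the root point.

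\begin{Cor}\label{cor}
Let $d\ge3$, $\kappa\ge8^d$, $\varepsilon<1$ and $\beta\ge1$. Suppose that $\mathrm{BL}_d$ can be solved with additive error $\varepsilon$ in time $\exp(O((\log N)^\beta))$. Then 3-SAT can be decided in time
\[
\exp\bigl(n^{4\beta/(3(d-1))+o(1)}\bigr).
\]
Under (H), it follows that $\beta\ge3(d-1)/4$. The same holds for any fixed approximation ratio below $\kappa$ on instances with $C_z(\omega)\ge\omega/\kappa$.
\end{Cor}
\begin{proof}
Apply Theorem \ref{hard} with $\delta<(1-\varepsilon)/2$, and evaluate the cost of the solution returned. For the last statement, multiply each $g_z$ by $1-1/\kappa$. The two cases become $\F^*\le1/\kappa+\delta$ and $\F^*\ge1-\delta$, and $\delta$ is arbitrary.
\end{proof}

The empty solution has additive error at most $1$, and ratio at most $\kappa$ when $C_z(\omega)\ge\omega/\kappa$. So, under (H), no polynomial algorithm improves on these trivial guarantees by a constant when $d\ge3$.

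\section{Conclusions}

We have found the complexity of approximating the quadratic bilevel location-allocation problem in every fixed dimension. It is polynomial in the plane. For $d\ge3$ it is $\exp((\log N)^{3(d-1)/4+o(1)})$, where the lower bound rests on (H). The planar setting of \cite{MPR} is thus the only one, among dimensions $d\ge2$, in which this problem has a polynomial-time approximation scheme.

Several questions remain. The constants in our scheme depend heavily on $\varepsilon$ and $\kappa$, and we do not propose it as a practical method. It does not cover lost demand, which links each facility to customers who may be served far away. Nor does it cover travel costs that grow linearly with distance. Finally, the lower bound uses access costs that vary from site to site, and we make no hardness claim for equal access costs.

\end{document}
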